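\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\tp}{^\mathsf{T}}
\newcommand{\eps}{\epsilon}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\title{A Short Convergence Proof for a VTOL Position Controller\\ Based on IMU and GPS Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roberts and Tayebi gave a position controller for VTOL UAVs that is driven by accelerometer, magnetometer and GPS signals and forms no attitude estimate. We give a short proof of their convergence theorem. The hypotheses are theirs: the drag is dissipative and obeys polynomial bounds, the apparent acceleration stays uniformly non-collinear with the magnetic field, the two translational gains sum to less than $g$, the initial attitude error is not a half turn, and the other gains are large. As in their proof, the filter gain is selected last, for a given initial acceleration error. We also cover a filter started at or near the measured velocity. The proof shows that a weighted sum of two norms decays exponentially, and that an integrable attitude error keeps the speed below a bound known in advance. A planar example shows that the statement is false if it is read with three independent gain thresholds and an arbitrary initial filter state.
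\end{abstract}

\noindent\textit{Key words:} VTOL, UAV, vector measurements, position control, comparison inequalities.

\section{Introduction}

A vertical take-off and landing (VTOL) vehicle steers by tilting its thrust, so its position controller needs information about its attitude. When the attitude is available, the closed loop can be studied as a cascade; see for example \citet{RozaMaggiore}. In practice this information comes from a magnetometer and an accelerometer. The accelerometer senses the \emph{apparent acceleration}, whose inertial coordinates are unknown. Velocity-aided observers make up for this with a GPS velocity, as in \citet{Hua}, \citet{RTobs} and \citet{Grip}.

\citet{RT} placed such a velocity filter directly in a position controller and proved convergence for large gains. A journal version appeared as \citet{RTjournal}; our comparisons refer to the arXiv text, which is the one we consulted. Their proof collects the position, velocity, attitude and acceleration errors in one Lyapunov function. Its cross terms are split by Young's inequality with four free parameters, the resulting coefficients are bounded through the Lyapunov function itself, and three weights are then tuned to keep the attitude error away from a half turn. We know of no simpler proof. The later controller of \citet{EspindolaTang} also uses vector measurements directly, but its analysis takes the reference vectors to be known and constant.

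The closest analysis concerns the observer problem. \citet{BerkaneTayebi} point out that the observer of \citet{RTobs} is a small-gain interconnection of an attitude error and an acceleration error, and they bound the norm of the latter by a linear differential inequality. They assume that the apparent acceleration and its derivative are bounded. In closed loop these bounds must be proved, and the second one grows with the attitude gains.

In this paper we prove the theorem of \citet{RT} under its original assumptions, with the filter gain selected last and the initial acceleration error given, as in the original proof. The argument uses three scalar differential inequalities and one weight. It rests on the following facts: 1) below any given speed, the \emph{unsquared} norms of the attitude and acceleration errors satisfy linear inequalities, as long as the attitude error avoids a half turn; 2) for large gains a weighted sum of these norms then decays like $e^{-t}$; 3) such an attitude error adds at most $4g$ to an upper bound for the speed, so the speed limit can be fixed before the gains. The error coordinates and the translational energy are those of \citet{RT}. Weighted sums for linear comparison systems are standard in small-gain theory (see \citealp{DRW}), and the use of an integrable driving signal is standard for cascades \citep{PanteleyLoria}. Our contribution is the short proof obtained by combining them, together with an example showing that the conventions on the filter cannot simply be omitted.

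\section{Background}

Section \ref{sec:att} fixes the conventions for rotations. Section \ref{sec:fun} records the identities and the convergence lemma used later.

\subsection{Attitude Representation}\label{sec:att}

We write $e_1,e_2,e_3$ for the standard basis and $S(w)$ for the matrix with $S(w)w'=w\times w'$. An attitude is a unit quaternion $Q=(\eta,q)$, and $\odot$ is the quaternion product. The matrix taking inertial coordinates to body coordinates is
\begin{equation}\label{rod}
R(Q)=I+2S(q)^2-2\eta S(q).
\end{equation}
The quaternion $Q$ has angular velocity $\omega$ when
\begin{equation}\label{kin}
\dot\eta=-\tfrac12 q\tp\omega,\qquad \dot q=\tfrac12(\eta\,\omega+q\times\omega),
\end{equation}
and in that case $\dot R=-S(\omega)R$.

\subsection{Cross products and bounded functions}\label{sec:fun}

By \eqref{rod}, $(I-R)w=2\eta\,q\times w-2q\times(q\times w)$, and the two terms are orthogonal. Hence
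\begin{equation}\label{ids}
\|(I-R)w\|=2\|q\times w\|,\qquad
q\tp(w\times Rw)=(q\times w)\tp Rw=-2\eta\|q\times w\|^2 .
\end{equation}
The saturation $h(w)=w/\sqrt{1+\|w\|^2}$ and its Jacobian $\phi(w)$ satisfy $\|h(w)\|<1$ and $\|\phi(w)\|\le1$.

Besides basic facts on differential equations, we need only Barbalat's lemma \citep[Lemma 8.2]{Khalil}: if $f(t)$ has a finite limit as $t\to\infty$ and $\dot f$ is uniformly continuous, then $\dot f\to0$. Norms of signals are locally Lipschitz in time, and inequalities for their derivatives are meant almost everywhere. At a zero of a norm, its derivative vanishes whenever it exists.

\section{Position Control Using GPS and IMU Measurements}

Sections \ref{sec:model}--\ref{sec:err} recall the setting of \citet{RT}. Section \ref{sec:ctrl} contains the control law, the theorem and its proof.

\subsection{Equations of Motion}\label{sec:model}

The position $p$ and velocity $v$ obey
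\begin{equation}\label{plant}
\dot p=v,\qquad \dot v=ge_3+r_2,\qquad r_2=-u_tR\tp e_3+\delta ,
\end{equation}
where $R=R(Q)$ and $Q$ obeys \eqref{kin}. The inputs are the thrust per unit mass $u_t$ and the angular velocity $\omega$. The vector $\delta$ is the drag per unit mass, and $r_2$ is the apparent acceleration. The measured signals are $p$, $v$, $b_1=Rr_1$ and $b_2=Rr_2$, where $r_1$ is the known constant magnetic field.

\subsection{Problem Formulation}

For a constant reference $p_r$, the goal is to bring $e_p=p-p_r$ and $v$ to zero. The following are Assumptions 2 and 3 of \citet{RT}.

\begin{assum}\label{as:W}
For weights $\gamma_1,\gamma_2>0$ there is a constant $c_w(\gamma_1,\gamma_2)>0$ such that, along the motion,
\[
W:=-\gamma_1S(r_1)^2-\gamma_2S(r_2)^2\ge c_wI .
\]
\end{assum}

As in that paper, $c_w$ depends on the weights alone and becomes arbitrarily large with them. This expresses uniform non-collinearity of $r_1$ and $r_2$: a lower bound $c$ for unit weights gives $c_w=c\min\{\gamma_1,\gamma_2\}$.

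\begin{assum}\label{as:drag}
The drag is a continuous function of $v$, differentiable along the motion, and there are constants $c_1,c_2,c_3$ such that
\[
v\tp\delta\le0,\qquad \|\delta\|\le c_1\|v\|^2,\qquad \|\dot\delta\|\le c_2+c_3\|v\|^3 .
\]
\end{assum}

No bound on $r_2$ or $\dot r_2$ is assumed.

\subsection{Desired Attitude and Thrust Extraction}

Given a desired acceleration $\mu_d$ with $\|\mu_d\|<g$, put $u_t=\|\mu_d-ge_3\|$, $n=(ge_3-\mu_d)/u_t$ and $n_3=e_3\tp n>0$. Following \citet{RTadapt}, define $Q_d=(\eta_d,q_d)$, $R_d=R(Q_d)$ and $M$ by
\begin{gather*}
\eta_d=\sqrt{(1+n_3)/2},\qquad q_d=\frac{e_3\times n}{2\eta_d},\\
M(\mu_d)=\frac{-4S(\mu_d)e_3e_3\tp+4\eta_d^2u_tS(e_3)+2S(\mu_d)-2(e_3\tp\mu_d)S(e_3)}{4\eta_d^2u_t^4}\,S(\mu_d-ge_3)^2 .
\end{gather*}
These are smooth functions of $\mu_d$. With $\omega_d$ the angular velocity of $Q_d$, they satisfy
\begin{equation}\label{extr}
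\mu_d=ge_3-u_tR_d\tp e_3,\qquad \omega_d=M(\mu_d)\dot\mu_d .
\end{equation}
The first identity says $R_d\tp e_3=n$ and follows from \eqref{rod}. For the second, use $\omega_d=2(\eta_d\dot q_d-\dot\eta_dq_d-q_d\times\dot q_d)$ and $S(\mu_d-ge_3)^2\dot\mu_d=u_t^3\dot n$. Both sides then reduce to
\begin{equation}\label{Mform}
e_3\times\dot n-\frac{\dot n_3\,e_3\times n+\big(e_3\tp(n\times\dot n)\big)e_3}{1+n_3}.
\end{equation}

\subsection{Attitude Error}\label{sec:err}

The attitude error is $\tilde Q=(\tilde\eta,\tilde q)=Q\odot Q_d^{-1}$, with matrix $\tilde R=R_d\tp R$. It obeys \eqref{kin} with angular velocity $\tilde\omega=R_d\tp(\omega-\omega_d)$. The controller has a filter state $\hat v$, and we set
\begin{equation}\label{errs}
\tilde v=v-\hat v,\qquad a=R_d\tp b_2=\tilde Rr_2,\qquad \Delta=r_2-a,\qquad \tilde r_2=k_1\tilde v-\Delta ,
\end{equation}
where $k_1$ is the filter gain. We call $\tilde r_2$ the \emph{acceleration error}, since it is the error made in estimating $r_2$ by $a+k_1\tilde v$.

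\subsection{Position Controller}\label{sec:ctrl}

The control law of \citet{RT} is
\begin{align}
\mu_d&=-k_ph(e_p)-k_vh(v),\qquad u_t=\|\mu_d-ge_3\|,\label{mud}\\
\omega&=M(\mu_d)\Big[-k_p\phi(e_p)v-k_v\phi(v)\big(\mu_d+R_d\tp(b_2+u_te_3)\big)\Big]+\psi,\label{om}\\
\psi&=\gamma_1S(R_dr_1)b_1+\gamma_2k_1S(R_d\tilde v)b_2,\label{psi}\\
\dot{\hat v}&=ge_3+R_d\tp b_2+k_1\tilde v+k_1^{-1}R_d\tp S(b_2)\psi .\label{filt}
\end{align}

\begin{thm}\label{main}
Apply \eqref{mud}--\eqref{filt} to \eqref{plant}, with $k_p,k_v>0$ and $k_p+k_v<g$, and let Assumptions \ref{as:W} and \ref{as:drag} hold. Then
\[
0<\underline c_t:=g-k_p-k_v\le u_t\le g+k_p+k_v .
\]
For every initial position, velocity and attitude with $\tilde\eta(t_0)\ne0$ there are $\bar\gamma_1,\bar\gamma_2,c_0>0$ with the following property. Let $\gamma_1>\bar\gamma_1$ and $\gamma_2>\bar\gamma_2$, and specify the initial state of the filter by either
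\begin{enumerate}
\item[(i)] an arbitrary value of $\tilde r_2(t_0)$, or
\item[(ii)] a value of $\hat v(t_0)$ with $\gamma_2\|v(t_0)-\hat v(t_0)\|\le c_0$, for instance $\hat v(t_0)=v(t_0)$.
\end{enumerate}
Then there is $\kappa_1>0$ such that, for every $k_1>\kappa_1$, the solution exists and is bounded on $[t_0,\infty)$, $e_p\to0$, $v\to0$, and $\|\tilde q(t)\|\le e^{-(t-t_0)}$.
\end{thm}

The statement in \citet{RT} does not mention the initial filter state or the order in which the gains are chosen. Their proof settles both points: it treats $\tilde r_2(t_0)$ as given before $k_1$ is selected, and its $\kappa_1$ contains a term in $\gamma_2^2$. Their theorem is therefore case (i). Case (ii), which involves only measured signals, and the decay rate are additions.

\begin{proof}
The thrust bounds follow from $\|\mu_d\|<k_p+k_v$. In particular $u_t<2g$, and $M(\mu_d)$ is bounded because $\mu_d$ stays in a compact ball on which $M$ is continuous. Take $t_0=0$ and put
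\[
x=\|\tilde q\|,\qquad y=\|\tilde r_2\|,\qquad H=\Big(\|v\|^2+2k_p\sqrt{1+\|e_p\|^2}\Big)^{1/2}.
\]
Since $x(0)<1$, we can fix $\beta>0$ and $\bar v$ such that
\begin{equation}\label{init}
x(0)\le1-3\beta,\qquad H(0)+4g\le\bar v .
\end{equation}

\emph{Step 1: error equations.} By \eqref{extr}, $\mu_d+R_d\tp(b_2+u_te_3)=ge_3+a=\dot v-\Delta$. The bracket in \eqref{om} is therefore $\dot\mu_d+k_v\phi(v)\Delta$, so
\[
\tilde\omega=R_d\tp\psi+d,\qquad d:=k_vR_d\tp M(\mu_d)\phi(v)\Delta .
\]
Substituting $k_1\tilde v=\tilde r_2+r_2-a$ in \eqref{psi} gives
\begin{equation}\label{wt}
\tilde\omega=\gamma_1\,r_1\times\tilde Rr_1+\gamma_2\,r_2\times\tilde Rr_2+\gamma_2\,\tilde r_2\times a+d .
\end{equation}
By \eqref{filt}, $k_1\dot{\tilde v}=-k_1\tilde r_2-a\times R_d\tp\psi$, while $\dot\Delta=(I-\tilde R)\dot r_2-a\times\tilde\omega$. Subtracting,
\begin{equation}\label{rt}
\dot{\tilde r}_2=-k_1\tilde r_2+a\times d-(I-\tilde R)\dot r_2 .
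\end{equation}
Finally, \eqref{plant} and \eqref{extr} give
\begin{equation}\label{vdot}
r_2=\tilde R\tp(\mu_d-ge_3)+\delta,\qquad
\dot v=-k_ph(e_p)-k_vh(v)+\delta+\tilde\mu ,
\end{equation}
where $\tilde\mu=(\tilde R\tp-I)(\mu_d-ge_3)$. By \eqref{ids}, $\|\tilde\mu\|\le4gx$.

\emph{Step 2: three scalar inequalities.} Suppose that $H\le\bar v$, so that $\|v\|\le\bar v$. The constants $B,C,D$ below depend on $\bar v$ but not on $\gamma_1,\gamma_2,k_1$. We have
\[
\|a\|=\|r_2\|\le B:=2g+c_1\bar v^2,\qquad \|\Delta\|\le2Bx,\qquad \|d\|\le Dx .
\]
Insert \eqref{wt} in $x\dot x=\frac12\tilde\eta\,\tilde q\tp\tilde\omega$. By \eqref{ids}, the first two terms contribute $-\tilde\eta^2\tilde q\tp W\tilde q$. Hence
\begin{equation}\label{X}
\dot x\le-\big((1-x^2)c_w-D\big)x+\gamma_2By .
\end{equation}
Next, $\|\dot\mu_d\|\le k_p\bar v+k_v(g+B)$. So \eqref{vdot}, \eqref{wt} and Assumption \ref{as:drag} give
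\begin{equation}\label{jerk}
\|\dot r_2\|\le\|\dot\mu_d\|+2g\|\tilde\omega\|+\|\dot\delta\|\le C(1+\gamma_1+\gamma_2)(1+y).
\end{equation}
Since $\|I-\tilde R\|\le2x$ and $x\le1$, equation \eqref{rt} now yields
\begin{equation}\label{Y}
\dot y\le-k_1y+L(x+y),\qquad L:=BD+2C(1+\gamma_1+\gamma_2).
\end{equation}
Lastly, $H\dot H=v\tp(-k_vh(v)+\delta+\tilde\mu)$ by \eqref{vdot}. As $v\tp\delta\le0$ and $\|v\|\le H\le\bar v$,
\begin{equation}\label{H}
\dot H\le-(k_v/\bar v)\,v\tp h(v)+4gx .
\end{equation}

\emph{Step 3: choice of gains.} Choose $\bar\gamma_1,\bar\gamma_2$ so that $\beta c_w\ge D+2$ for all larger weights, and let $c_0=\beta/(2B)$. Put
\[
N=x+\eps y,\qquad \eps=2\gamma_2B/k_1 .
\]
Because $L$ does not depend on $k_1$, all sufficiently large $k_1$ satisfy
\begin{equation}\label{gain}
k_1\ge2L+2,\qquad \eps L\le1,\qquad \eps y(0)<2\beta .
\end{equation}
For the last condition, note that $y(0)$ is fixed in case (i). In case (ii), $y(0)\le k_1\|\tilde v(0)\|+2B$, so $\eps y(0)\le\beta+2B\eps$, and it suffices that $2B\eps<\beta$. Thus $N(0)<1-\beta$. Whenever $N\le1-\beta$ and $H\le\bar v$, we have $1-x^2\ge\beta$, and \eqref{X} and \eqref{Y} add up to
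\begin{equation}\label{N}
\dot N\le-(\beta c_w-D-\eps L)\,x-(k_1/2-L)\,\eps y\le-N .
\end{equation}

\emph{Step 4: convergence.} Let $[0,T)$ be the largest interval on which the solution exists with $N<1-\beta$ and $H<\bar v$. On this interval, \eqref{N} and \eqref{H} give
\begin{equation}\label{boot}
x(t)\le N(t)\le N(0)e^{-t},\qquad
H(t)+\frac{k_v}{\bar v}\int_0^tv\tp h(v)\,ds\le H(0)+4gN(0)<\bar v .
\end{equation}
So the state remains in a compact set, and $N$ and $H$ stay away from $1-\beta$ and $\bar v$. Hence $T=\infty$.

The integral in \eqref{boot} converges and $\dot v$ is bounded, so Barbalat's lemma gives $v\to0$. By \eqref{jerk}, $\ddot v=\dot r_2$ is bounded, so the same lemma gives $\dot v\to0$. Since $\delta\to0$ and $\tilde\mu\to0$ as well, \eqref{vdot} leaves $h(e_p)\to0$, that is, $e_p\to0$.
\end{proof}

\section{A Planar Example}

This section is not used in the proof above. It shows that Theorem \ref{main} would be false without the restriction on $\hat v(t_0)$ in case (ii), and false in case (i) with $\kappa_1$ independent of $\gamma_1,\gamma_2$. The mechanism is that the filter transient can turn the vehicle through a full revolution. The standard argument with open, disjoint basins of attraction then produces gains for which convergence fails.

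Let $\delta=0$, $r_1=e_2$ and $\gamma_1=\gamma_2=\gamma$, and fix $k_p,k_v$ as in Theorem \ref{main}. Start from $e_p(0)=v(0)=0$ and $Q(0)=(1,0)$, so that $\tilde\eta(0)=1$.

\begin{prop}
Suppose that either
\begin{enumerate}
\item[(a)] $\tilde v(0)=e_1$ and $\kappa$ is any continuous positive function, or
\item[(b)] $\tilde r_2(0)=2\pi ge_1$ and $\kappa$ is any constant positive function.
\end{enumerate}
Then Assumptions \ref{as:W} and \ref{as:drag} hold for all positive gains. Yet for every $\bar\gamma>0$ there are $\gamma>\bar\gamma$ and $k_1>\kappa(\gamma)$ for which $(e_p,v)$ does not tend to zero.
\end{prop}

\begin{proof}
Consider the states with $e_p,v,\hat v\perp e_2$ and $q\parallel e_2$. At such states $R$ and $R_d$ fix $e_2$, the magnetometer term in $\psi$ vanishes, and $\omega\parallel e_2$ by \eqref{Mform}. These states therefore form an invariant set, to which we restrict attention. On it, $a=\mu_d-ge_3$, $r_2\perp r_1$ and $\|r_2\|=u_t$. So Assumption \ref{as:W} holds with $c_w=\gamma\min\{1,\underline c_t^2\}$, and Assumption \ref{as:drag} is trivial. Writing $\tilde Q=(\cos\frac\theta2,\,e_2\sin\frac\theta2)$, we obtain
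\begin{equation}\label{pl}
\begin{gathered}
\dot\theta\,e_2=\gamma k_1\tilde v\times a+d,\qquad
\dot{\tilde v}=\Delta-k_1\tilde v-\gamma\,a\times(\tilde v\times a),\\
\Delta=(\cos\theta-1)a+\sin\theta\;e_2\times a .
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{vt}
\tfrac{d}{dt}\|\tilde v\|\le-k_1\|\tilde v\|+\|\Delta\|,\qquad \|\Delta\|=2u_tx .
\end{equation}
Thus $\tilde v$ is bounded. Since $\dot v$ is bounded too, solutions exist for all $t\ge0$.

Put $\bar v=H(0)+1+4g$. In each case we find an open neighborhood $U$ of the two equilibria $e_p=v=\tilde v=0$, $\tilde\eta=\pm1$, such that for large gains a solution that meets $U$ keeps the sign of $\tilde\eta$ from then on. We then show that both signs occur.

\emph{Case (a).} Take $\beta=1/4$ and $U=\{H<\bar v-4g,\ x<1/4,\ \gamma\|\tilde v\|<c_0\}$. The proof of Theorem \ref{main}(ii) applies from any point of $U$, with common thresholds and with $\kappa_1$ continuous in $\gamma$. This gives the required property.

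Now fix $\gamma=2\pi j/g$, with $j$ a large integer, and use the time $\tau=k_1t$. As $k_1\to\infty$, the system in $(e_p,v,\theta,\tilde v)$ is a regular perturbation of
\[
e_p'=v'=0,\qquad \tilde v'=-\tilde v,\qquad \theta'e_2=\gamma\,\tilde v\times a .
\]
The limit solution has $\tilde v=e^{-\tau}e_1$ and $\theta=2\pi j(1-e^{-\tau})$. It enters $U$ at a finite $\tau$ with $\tilde\eta$ of sign $(-1)^j$. The true solution does the same for all large $k_1$.

\emph{Case (b).} Write $k_1\tilde v=Xa+Y\,e_2\times a$. Then \eqref{pl} becomes
\begin{align*}
\dot\theta&=-\gamma u_t^2Y+\rho_1,\\
\dot X&=-k_1(X+1-\cos\theta)+\rho_2,\\
\dot Y&=-k_1(Y-\sin\theta)-\gamma u_t^2Y+\rho_3 .
\end{align*}
The terms $\rho_i$ come from $d$ and $\dot a$. They are smooth functions of $(e_p,v,\theta,X,Y)$ that contain neither $\gamma$ nor $k_1$, and they are $O(x+|X|+|Y|)$ for $\|v\|\le\bar v$. With $\theta$ reduced modulo $2\pi$ to $(-\pi,\pi]$, put
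\[
F=\max\{|\theta|,\ 2|\theta-Y|,\ |X|\},\qquad U=\{H<\bar v-4g,\ F<1\}.
\]
For $F\le1$ we have $x\le F$, $|\theta-\sin\theta|\le F/6$ and $1-\cos\theta\le F/2$. Moreover, $Y\operatorname{sgn}\theta\ge F/2$ when $|\theta|=F$. According to which entry attains the maximum, $\dot F$ is therefore at most
\[
-\tfrac12\gamma\underline c_t^2F+O(F),\qquad -\tfrac23k_1F+O(F),\qquad\text{or}\qquad -\tfrac12k_1F+O(F),
\]
with constants independent of $\gamma$ and $k_1$. So $\dot F\le-F$ once $\gamma$ and $k_1$ exceed a fixed constant. The estimate \eqref{boot}, with $F$ in place of $N$, gives the required property of $U$.

The initial value of $(\theta,X,Y)$ is $(0,0,-2\pi)$. For fixed $\gamma$ and $k_1\to\infty$, the limit solution in the time $k_1t$ has $\theta=X=0$ and $Y'=-Y$, so it tends to $(0,0,0)$. For fixed $k_1$ and $\gamma\to\infty$, the limit solution in the time $\gamma t$ has $X=0$ and $\theta'=Y'=-g^2Y$, so it tends to $(2\pi,0,0)$. Both are regular perturbation limits with $e_p=v=0$. The true solutions thus meet $U$ with $\tilde\eta>0$ in the first regime and with $\tilde\eta<0$ in the second.

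\emph{Conclusion in both cases.} Enlarge $\bar\gamma$ and $\kappa$ so that the property of $U$ holds on the connected set $P=\{(\gamma,k_1):\gamma>\bar\gamma,\ k_1>\kappa(\gamma)\}$. Let $P_\pm$ consist of the gains in $P$ whose solution meets $U$ with $\pm\tilde\eta>0$. These two sets are disjoint and nonempty, and they are open by continuous dependence. Hence some gains in $P$ give a solution that never meets $U$.

Suppose that $(e_p,v)\to0$ along this solution. Then $\ddot v$ is bounded by \eqref{jerk}, so $\dot v\to0$ and $\Delta=\dot v-\mu_d\to0$. By \eqref{vt}, $x\to0$ and $\tilde v\to0$. The solution therefore meets $U$, a contradiction.
\end{proof}

\section{Conclusion}

The convergence theorem of Roberts and Tayebi follows from the three scalar inequalities \eqref{X}, \eqref{Y} and \eqref{H}. The speed bound is fixed first, the attitude gains second and the filter gain last. The same argument gives exponential decay of the attitude error and covers the initialization $\hat v(t_0)=v(t_0)$. As in the original theorem, non-collinearity of the two reference vectors remains a hypothesis on the motion. The planar example rules out independent gain thresholds for arbitrary initial filter states. We have not decided whether such thresholds exist for the particular choice $\hat v(t_0)=v(t_0)$.

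\end{document}
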